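\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Truthful Content Production and Sharing\\Without Money over Peer-to-Peer Networks\\with Costly Uploads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reciprocity can sustain efficient content production in a peer-to-peer (P2P) network when the protocol designer knows what content is worth to each peer. We ask how much can be sustained without this knowledge and without money. There are $N$ risk-neutral peers on an arbitrary directed network. They have private concave benefit functions and common, known, linear costs of production, download, and upload. An allocation has margin $\lambda$ if every peer gains at least $\lambda$ times the cost of what it supplies. We show that 1) there is a randomized protocol, truthful and voluntary in expectation, that obtains a $1-\eps$ fraction of the total gain of every allocation with a margin of order $\eps^{-2}\log^5 N$; 2) its outcome lies in an approximate core; 3) for any fixed fraction, every such protocol needs margin $\Omega(\log N)$ on some network; and 4) deterministic protocols need margin $\Omega(N^{1/4})$, and protocols that make each peer upload as much as it downloads need margin $\Omega(N^{1/2})$. The worst-case margin needed under private information is therefore polylogarithmic. The protocol assumes that the designer can enforce the allocation it draws, and we do not give an efficient algorithm for it.
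\end{abstract}

\begin{IEEEkeywords}
Core, incentives, mechanism design without money, network economics, peer-to-peer networks.
\end{IEEEkeywords}

\section{Introduction}

A peer in a P2P network pays once to produce content and pays again for each copy it uploads. Without money, its only reward is content supplied by others. Park and van der Schaar \cite{ps} modeled this as the content production and sharing (CPS) game. They showed that, for identical peers on a complete network, payment, repeated interaction, and intervention can each achieve efficiency. Their efficient schemes without payment require the protocol designer to know the utility functions, and they proposed mechanism design for heterogeneous peers as a direction for future work. In practice the designer does not know these functions, and a peer has every reason to claim that it can afford to contribute very little.

With money, private information is fairly well understood. Serial cost sharing \cite{moulin} is strategyproof for an excludable public good, and fixed fees are asymptotically optimal among incentive compatible schemes in large P2P systems with a known type distribution \cite{cw}. No truthful and voluntary mechanism that covers its cost can guarantee a fixed fraction of optimal welfare \cite{fkss}. Guarantees in this area therefore allow a loss proportional to cost \cite{rs}. A logarithmic factor is necessary \cite{dmrs}, and it is sufficient for subadditive costs \cite{do}. These mechanisms rely on payments that can compensate any producer wherever it is located.

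Less is known without money. Elliott and Golub \cite{eg} characterize efficient and Lindahl outcomes of network public goods for given preferences. Wu and Zhang \cite{wz} relate reciprocal bandwidth trading to market equilibrium with fixed supplies. Karimireddy, Guo, and Jordan \cite{kgj} reward data contributions with the accuracy of a common model. Onyeze \emph{et al.} \cite{olbt} obtain approximate core outcomes, at approximate equilibria, when a principal repeatedly supplies public goods. The closest work is that of Hakim, Papadimitriou, and Yannakakis \cite{hpy}, whose agents produce at a linear cost, have private concave benefits, and transfer for free. They show that one-for-one exchange can be implemented truthfully, also on graphs, and that its outcome is Pareto optimal among the outcomes of that contract. As we will see, such balanced exchange can yield nothing on a network where every peer could gain $\Omega(\sqrt N)$ times its cost.

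In this paper, we treat the CPS game with all three of its costs, on an arbitrary directed network, with arbitrary private concave benefit functions. We construct a truthful protocol without money that obtains nearly the total gain of any allocation in which each peer's gain exceeds its supply cost by a polylogarithmic factor. We also show that a logarithmic factor is unavoidable and that the factor is polynomial without randomization. We know of no earlier welfare guarantee of this kind. Table I places the result among the approaches above.

\begin{table}
\caption{Comparison with earlier approaches.}
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
Approach & Benefits & Money & Supply & Guarantee\\
\hline\hline
Differential service \cite{ps} & Known, identical & No & Complete network, costly uploads & Efficient\\
\hline
Cost sharing \cite{do} & Private & Yes & Subadditive cost & $O(\log N)$ in social cost\\
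\hline
Fair exchange \cite{hpy} & Private & No & Undirected network, free uploads & Pareto optimal within the contract\\
\hline
This paper & Private & No & Directed network, costly uploads & $1-\eps$ at polylogarithmic margin\\
\hline
\end{tabular}
\end{table}

Upload costs are the main difficulty. A peer may be unable to afford serving all its neighbors. Whom it serves determines who else is willing to produce, and the effects travel around the cycles of the network. We let a fictitious market make these choices. The central step is an inequality (Proposition~\ref{p:compare}) showing that, in this market, a peer that works more never obtains a better exchange rate, and cannot lose much content either. The second statement limits what trade theory calls immiserizing growth \cite{bhagwati}. The inequality lets us summarize the rest of the network by one curve for each peer, from which we build a truthful menu of lotteries.

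Several ingredients are borrowed. The market is a variant of the Lindahl construction in \cite{eg}, and its existence proof follows Negishi \cite{negishi}. Service probabilities that rise with contribution appear in \cite{bas}, and spreading prices over many scales is familiar from pricing without priors \cite{bs}. Charges paid in effort are partly wasted, so we must bound utility net of charges, as in money burning \cite{hr}.

Section II presents the model, and Section III states the main result and the lower bounds. Sections IV and V construct the lotteries and the market. Section VI combines them into a protocol, and Section VII analyzes its welfare. Section VIII concludes. Proofs that do not appear in the text are in the Appendix.

\section{Model}

Let $\mathcal N=\{1,\dots,N\}$, $N\ge2$, be the set of peers. The network is public and is described by the sets $\mathcal N_j\subseteq\mathcal N\setminus\{j\}$ of peers that may download from $j$. As in \cite{ps}, an \emph{allocation} has three parts.
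\begin{itemize}
\item \emph{Production:} Peer $i$ produces $x_i\ge0$.
\item \emph{Sharing:} Peer $i$ makes $y_i\in[0,x_i]$ available.
\item \emph{Transfer:} Peer $i$ downloads $z_{ij}\in[0,y_j]$ from $j$, where $z_{ij}=0$ unless $i\in\mathcal N_j$.
\end{itemize}
With $d_i=\sum_jz_{ij}$ and $u_i=\sum_jz_{ji}$, the utility of peer $i$ is
\[
v_i=f_i(x_i+d_i)-\kappa x_i-\delta d_i-\sigma u_i .
\]
The costs are public and satisfy $\delta,\sigma\ge0$ and $\kappa>\delta+\sigma$. The benefit function $f_i$ is private. It is continuous, concave, and nondecreasing, with $f_i(0)=0$ and $f_i'(s)\to0$ as $s\to\infty$, where $f_i'$ is the right derivative. On its own, peer $i$ obtains $f_i^*(\kappa)=\max_{x\ge0}\{f_i(x)-\kappa x\}$. Its \emph{gain} is $G_i=v_i-f_i^*(\kappa)$.

A \emph{protocol} maps reported benefit functions to a lottery over allocations, and the designer enforces the allocation drawn. A protocol is \emph{truthful} if reporting $f_i$ maximizes the expected utility of peer $i$ whatever the others report. It is \emph{voluntary} if a truthful peer always has a nonnegative expected gain. We write $\Pi=\sum_i\E G_i$ for the total gain under truthful reports.

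An allocation has \emph{margin} $\lambda$ if
\[
G_i\ge\lambda(\kappa y_i+\sigma u_i)\quad\text{for all }i .
\]
Let $W(\lambda)$ be the supremum of $\sum_iG_i$ over such allocations. Thus $W(0)$ is what a fully informed designer can achieve subject to the participation constraints of \cite{ps}. A larger margin restricts that designer to allocations in which these constraints hold with room to spare. Gains are always evaluated at the true costs, and peers that supply nothing may still be served.

We choose the unit of utility so that $\kappa-\delta=1$, and define
\[
g_i(s)=\min\{1,[f_i'(s)-\delta]^+\},\qquad F_i(c)=\int_0^cg_i(s)\,ds .
\]
The function $g_i$ is nonincreasing and tends to $0$. It is capped at $1$ because a peer can always produce a unit instead of downloading it. Let $\underline x_i=\sup\{s:g_i(s)=1\}<\infty$ and $\overline x_i=\sup\{s:g_i(s)>0\}\le\infty$, with $\sup\emptyset=0$.

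\begin{proposition}\label{p:reduce}
Every allocation satisfies $G_i\le F_i(x_i+d_i)-x_i-\sigma u_i\le F_i(d_i)$. The first inequality is an equality if $\underline x_i\le x_i+d_i\le\overline x_i$.
\end{proposition}

It is convenient to merge production and upload into one quantity, called \emph{effort}. With a unit of effort, peer $j$ can deliver any vector in the compact convex set
\[
\mathcal Z_j=\Big\{\mathbf z\in\mathbb R_+^N:\ z_i=0\text{ for }i\notin\mathcal N_j\cup\{j\},\ \ \max_iz_i+\sigma\sum_{i\ne j}z_i\le1\Big\}.
\]
Coordinate $j$ records its use of its own content. A \emph{plan} $(\mathbf t,\mathbf Z)$ consists of efforts $t_j\ge0$ and a matrix whose $j$th column lies in $t_j\mathcal Z_j$. We write $D_i$ for the $i$th row sum and $Q=\sum_jt_j$, so that $D_i\le Q$. A plan has margin $\lambda$ if $F_i(D_i)\ge\lambda t_i$ for all $i$. Let $V(\lambda)$ be the supremum of $\sum_iF_i(D_i)$ over such plans. An allocation defines a plan with $t_j=y_j+\sigma u_j$. Since $\kappa\ge1$, Proposition~\ref{p:reduce} gives
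\begin{equation}\label{e:WV}
W(\lambda)\le V(\lambda).
\end{equation}

\section{Achievable Gains}

The following is our main result.

\begin{proposition}\label{p:main}
Let $\eps\in(0,1/2]$ and $\Lambda=1+2\ln(2N)$. For every network and all costs as in Section II, there is a truthful and voluntary protocol with the following properties at every profile of benefit functions.\\
(i) $\Pi\ge(1-\eps)^2\,W(10^9\Lambda^5/\eps^2)$.\\
(ii) $\Pi\ge\eps\,W(66\Lambda^2/\eps)/(24000\Lambda^2)$.\\
(iii) Take any nonempty coalition and any allocation in which its members download only from one another. Some member $i$ has an expected gain under the protocol of at least
\[
(1-\eps)^2\big[G_i-(2178\Lambda^2/\eps)(\kappa y_i+\sigma u_i)\big],
\]
where $G_i$, $y_i$, and $u_i$ refer to that allocation.
\end{proposition}

Part (iii) is an approximate core property. A coalition that leaves, and bears an $O(\eps^{-1}\log^2N)$ surcharge on its supply costs, cannot improve all its members by a factor of more than $(1-\eps)^{-2}$.

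\emph{Remark.} Since $\sum_iG_i\le\sum_iu_i\le N\sum_iy_i$, we have $W(\lambda)=0$ for $\lambda>\min\{N,\kappa/\sigma\}$. Parts (i) and (ii) are therefore asymptotic statements about large networks in which producing content costs at least polylogarithmically more than uploading one copy. This includes networks in which uploads dominate total cost, as they do for any peer that sends its content to more than $\kappa/\sigma$ others. We have not optimized the constants.

The next proposition shows that neither the margin nor the lottery can be dispensed with.

\begin{proposition}\label{p:lower}
Consider a star with $n=N-1$ leaves and links in both directions, with $\delta=0$ and $\sigma n\le\kappa$. Fix $\varphi\in(0,1]$, and suppose that a truthful and voluntary protocol has $\Pi\ge\varphi W(\lambda)$ at every profile. Then, with constants that depend only on $\varphi$:\\
(i) $\lambda=\Omega(\log N)$.\\
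(ii) If the protocol is deterministic, then $\lambda=\Omega(N^{1/4})$.\\
(iii) If its allocations always satisfy $u_i\ge d_i$ for all $i$, then $\lambda=\Omega(N^{1/2})$.
\end{proposition}

Part (iii) covers the contract of \cite{hpy}, and also any rule that imposes the unit upload to download ratio targeted by the intervention scheme of \cite{ps}.

Sections IV--VII prove Proposition~\ref{p:main}. Throughout, we use
\[
\nu=\frac1{2\ln(2N)},\qquad\alpha=\frac1{1+\nu},\qquad\eta=1-\alpha=\alpha\nu=\frac1\Lambda .
\]
Note that $\eta<\nu<0.37$ and $\alpha>1/2$.

\section{Service Lotteries}

This section concerns a single peer, so we omit its index. For $t>0$ and $r>1$, define
\[
A(t,r)=\eps\eta\int_1^rx^{-\eta}g(tx)\,dx,\qquad J(r)=\eps\eta\int_1^rx^{-\eta}\,dx,
\]
and set both to zero for $r\le1$. In the menu below, $A(t,r)$ is what the peer gets for its $t$th unit of effort when it is offered $r$ units of content per unit of effort. The substitution $s=tx$ shows that $A$ is continuous. It is nonincreasing in $t$ and nondecreasing in $r$, and
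\begin{equation}\label{e:AJ}
g(tr)J(r)\le A(t,r)\le g(t)J(r).
\end{equation}

A \emph{response curve} is a nondecreasing function $R:(0,\infty)\to\mathbb R_+$ such that $R(t)/t$ is nonincreasing. It represents the content available to the peer at effort $t$. Such a function is continuous on $(0,\infty)$, and we put $R(0)=0$. The function $\hat A(t)=A(t,R(t)/t)$ is continuous and nonincreasing. A \emph{cutoff} for $g$ is a number $\hat t\in[0,\infty)$ with $\hat A\ge1$ on $(0,\hat t\,]$ and $\hat A\le1$ on $(\hat t,\infty)$.

Define
\[
\pi_t(s)=\frac{\eps\eta}{t}\Big(\frac ts\Big)^{\eta}\mathbf 1\{t<s\le R(t)\},\qquad H(s)=\int_0^\infty\pi_t(s)\,dt\le\eps,
\]
\[
\tau(s)=\inf\{1/J(s/t):t>0,\ R(t)\ge s\}\in[0,\infty].
\]
The menu has two kinds of items, with prices measured in effort. Item $t$ of the first kind costs $dt$ and raises the probability of consuming the $s$th unit by $\pi_t(s)\,dt$, for every $s$. Item $s$ of the second kind supplies the remaining probability $1-H(s)$ of consuming the $s$th unit, at unit price $\tau(s)$. The items and prices depend only on $R$. Since $\int\pi_t(s)g(s)\,ds=\hat A(t)$, a peer that buys every profitable item obtains
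\begin{equation}\label{e:U}
U(g)=\int_0^\infty[\hat A(t)-1]^+dt+\int_0^\infty(1-H(s))[g(s)-\tau(s)]^+ds .
\end{equation}
We must check that these purchases form a lottery. We must also respect the fact that a peer consumes whatever it produces, so its consumption $C$ should never fall below its charge $Y$.

\begin{proposition}\label{p:menu}
Let $R$ be a response curve and $\hat t$ a cutoff for $g$. There are random variables $C$ and $Y$ with
\[
\hat t\le Y\le C\le\min\{R(\hat t),\overline x\}\qquad\text{and}\qquad\E[F(C)-Y]=U(g).
\]
For every other type $\tilde g$, with integral $\tilde F$, they satisfy $\E[\tilde F(C)-Y]\le U(\tilde g)$.
\end{proposition}

\begin{IEEEproof}
Let $\mathcal B$ be the set of $s>0$ for which some $t\in(0,\hat t\,]$ satisfies $s\le R(t)$ and $g(s)J(s/t)\ge1$. We call such a $t$ a witness. Scaling $s$ and $t$ down by a common factor preserves both conditions, so $\mathcal B$ is an initial segment of $(0,R(\hat t)]$.

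We have $g\ge\tau$ on $\mathcal B$. Conversely, if $g(s)>\tau(s)$, then some $t$ has $R(t)\ge s$ and $g(s)J(s/t)>1$. By \eqref{e:AJ}, $\hat A(t)>1$, so $t\le\hat t$ and $s\in\mathcal B$. Also, $(0,\hat t\,]\subseteq\mathcal B$. Indeed, if $\hat t>0$ and $r=R(\hat t)/\hat t$, then $g(\hat t)J(r)\ge1$ by \eqref{e:AJ}, and $\hat t/r$ is a witness for $s=\hat t$.

Put
\[
q(s)=\int_0^{\hat t}\pi_t(s)\,dt+(1-H(s))\mathbf 1_{\mathcal B}(s),\qquad T=\hat t+\int_{\mathcal B}(1-H(s))\tau(s)\,ds .
\]
For $s\in\mathcal B$ we have $s\le R(t)$ for all $t\ge\hat t$, and hence
\[
q(s)=1-\int_{\hat t}^\infty\pi_t(s)\,dt=1-\eps+\eps\min\{1,\hat t/s\}^\eta .
\]
Outside $\mathcal B$ we have $s>\hat t$. There $q$ is nonincreasing, is at most $\eps\le1-\eps$, and vanishes beyond $R(\hat t)$. Thus $q$ is nonincreasing and equals $1$ on $(0,\hat t\,]$. So there is a random variable $C^0\in[\hat t,R(\hat t)]$ with $\Pr(C^0>s)=q(s)$ for almost every $s$. For any $\tilde g$,
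\[
\E\tilde F(C^0)-T=\int_0^{\hat t}\Big(\int\pi_t(s)\tilde g(s)\,ds-1\Big)dt+\int_{\mathcal B}(1-H)(\tilde g-\tau)\,ds\le U(\tilde g),
\]
with equality for $\tilde g=g$.

Let $C=\min\{C^0,\overline x\}$. This leaves $F(C^0)$ unchanged and does not increase $\tilde F(C^0)$. If $\hat t>0$, then $g(\hat t)>0$, so $C\ge\hat t$ in all cases. Since $U(g)\ge0$, we have $\hat t\le T\le\E F(C)\le\E C$. We can therefore take $Y$ to be a fixed convex combination of $\hat t$ and $C$ with mean $T$.
\end{IEEEproof}

We record one lower bound on $U$. Suppose that $\hat A(t)>1$, and let $r=R(t)/t$. For $s\le tr$ we have $R(s/r)\ge s$, so $\tau(s)\le1/J(r)$. The second term of \eqref{e:U} then gives
\begin{equation}\label{e:surplus}
U(g)\ge\frac t2\int_1^rx^{-\eta}\Big(g(tx)-\frac1{J(r)}\Big)dx=\frac{t(\hat A(t)-1)}{2\eps\eta}.
\end{equation}

\section{The Shadow Market}

We need a response curve for each peer that does not depend on its own report, and the network must be able to honor all the resulting purchases at once. We obtain the curves from a market that exists only in the designer's calculation.

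\subsection{States}

In this market, a unit of effort produces content and also one fictitious \emph{permit} for every peer. Given a plan, peer $i$ buys $D_i$ units of content and its $Q$ permits, and combines them into
\[
c_i=\Phi(D_i,Q),\qquad\Phi(D,Q)=(D^{-\nu}+\nu Q^{-\nu})^{-1/\nu}.
\]
The function $\Phi$ is concave, increasing, and homogeneous of degree one. Since $D_i\le Q$, we have $D_i/e\le c_i\le D_i$. The permits have two purposes. They give an income to peers whose content nobody needs, and they create mildly decreasing returns, which leaves peers a surplus.

Consider a plan with all $t_i,D_i>0$, together with prices $a_i>0$ for the quantities $c_i$. The induced prices of content and permits are
\[
\psi_i=a_i\,\partial_D\Phi=a_i(c_i/D_i)^{1+\nu},\qquad\omega_i=a_i\,\partial_Q\Phi=\nu a_i(c_i/Q)^{1+\nu}.
\]
Let $\beta_i=\nu(c_i/Q)^\nu\le\nu$. Then $1-\beta_i=(c_i/D_i)^\nu$, $\psi_iD_i=(1-\beta_i)a_ic_i$, and $\omega_iQ=\beta_ia_ic_i$. The largest revenue from a unit of effort of peer $j$ is
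\[
h_j=\sum_i\omega_i+\max_{\mathbf z\in\mathcal Z_j}\sum_i\psi_iz_i .
\]
The plan and prices form a \emph{state} if, for every $j$, the $j$th column of $\mathbf Z$ maximizes $\sum_i\psi_iz_i$ over $t_j\mathcal Z_j$, and the budget equation $a_jc_j=t_jh_j$ holds. Multiplying all prices by a positive constant preserves a state.

Fix a parameter $\mu\in(0,\eta]$. The \emph{exchange rate} of peer $j$ and the discounted rate offered to it are
\[
\rho_j=c_j/t_j=h_j/a_j,\qquad r_j=\mu\rho_j^\alpha .
\]
Reports enter only through the following condition, where $A_j$ is the function $A$ for the report of $j$. For a positive integer $k$, peer $j$ \emph{clears} if
\[
A_j(t_j,r_j)=1-\frac1{kt_j}.
\]
The last term keeps efforts positive. We let $k\to\infty$ in Section VI.

\begin{proposition}\label{p:exist}
For each $k$ there is a state in which all peers clear. For each $k$, $i$, and $t>0$, there is a state with $t_i=t$ in which all peers other than $i$ clear. In the first case efforts are bounded independently of $k$. In the second they are bounded independently of $k$ and of $t$ in any bounded set.
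\end{proposition}

\subsection{Comparison of States}

\begin{proposition}\label{p:compare}
Consider two states, the second marked by primes, in which all peers other than $i$ clear for the same $k$ and the same reports. Let $w=t_i'/t_i$ and $b=\rho_i'/\rho_i$.\\
(i) If $w\ge1$, then $b\le1$ and $wb^\alpha\ge\eta$.\\
(ii) If $w\le1$ and $c_i'/Q'\le e^{-4}c_i/Q$, then $b^\alpha\ge1+\beta_i$.
\end{proposition}

\begin{IEEEproof}
Define $w_j$ and $b_j$ in the same way for every peer. For $j\ne i$, clearing and the monotonicity of $A_j$ show that $t_j'>t_j$ implies $\rho_j'>\rho_j$, and symmetrically. Hence
\begin{equation}\label{e:sign}
(w_j-1)(b_j-1)\ge0\qquad(j\ne i).
\end{equation}

We evaluate both states at the intermediate prices $\bar\psi_j=\psi_j^\eta(\psi_j')^\alpha$ and $\bar\omega_j=\omega_j^\eta(\omega_j')^\alpha$. Put $m_j=a_j^\eta(a_j')^\alpha$. By H\"older's inequality, the content and permits produced by a unit of effort of $j$ are worth at most
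\[
h_j^\eta(h_j')^\alpha=m_j\rho_jb_j^\alpha
\]
at these prices, whichever vector in $\mathcal Z_j$ it delivers. On the consumption side, $(1+\nu)\eta=\nu$ and $(1+\nu)\alpha=1$ give $\bar\psi_j=m_j(1-\beta_j)c_j'/D_j'$ and $\bar\omega_j=m_j\beta_jc_j'/Q'$. Therefore
\[
\bar\psi_jD_j'+\bar\omega_jQ'=m_jc_j'=m_jc_jw_jb_j,\qquad\bar\psi_jD_j+\bar\omega_jQ=m_jc_jK_j,
\]
where
\[
K_j=(1-\beta_j)\Big(\frac{1-\beta_j'}{1-\beta_j}\Big)^{1/\nu}+\beta_j\Big(\frac{\beta_j'}{\beta_j}\Big)^{1/\nu}\ge1
\]
by Jensen's inequality. In each state the goods consumed are exactly the goods produced. Hence
\[
\sum_jm_jc_j(b_j^\alpha-K_j)\ge0,\qquad\sum_jm_jc_jw_j(b_j^\alpha-b_j)\ge0 .
\]
Adding these with weights $\eta$ and $\alpha$ yields $\sum_jm_jc_j\Delta_j\ge0$, where
\[
\Delta_j=\eta(b_j^\alpha-K_j)+\alpha w_j(b_j^\alpha-b_j).
\]
Whenever $(w_j-1)(b_j-1)\ge0$, we have $(w_j-1)(b_j^\alpha-b_j)\le0$, and so
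\begin{equation}\label{e:amgm}
\Delta_j\le b_j^\alpha-\eta-\alpha b_j\le0 .
\end{equation}
The last step is the inequality of arithmetic and geometric means, which is strict unless $b_j=1$. By \eqref{e:sign}, it follows that $\Delta_i\ge0$.

(i) If $w\ge1$ and $b>1$, then \eqref{e:amgm} gives $\Delta_i<0$. Hence $b\le1$. The second claim is clear if $b=1$. If $b<1$, then $\Delta_i\ge0$ and $\alpha\ge\eta$ give
\[
\alpha wb^\alpha(1-b^\eta)\ge\eta(1-b^\alpha)\ge\eta(1-b^\eta),
\]
so $wb^\alpha\ge\eta$.

(ii) Part (i), with the states exchanged, gives $b\ge1$. Then $\Delta_i\ge0$ implies $b^\alpha\ge K_i$. By assumption $\beta_i'\le e^{-4\nu}\beta_i$, and $1-e^{-4\nu}\ge2\nu$ for $\nu<0.37$. Bernoulli's inequality, applied to the first term of $K_i$, gives $K_i\ge1-\beta_i+(\beta_i-\beta_i')/\nu\ge1+\beta_i$.
\end{IEEEproof}

\section{The Protocol}

Fix the reports. For each $k$, choose a state in which all peers clear, and mark its quantities by a superscript $k$. For $t>0$, let $r_i^k(t)$ be the rate offered to $i$ in a state where $t_i=t$ and the other peers clear. By Propositions~\ref{p:exist} and \ref{p:compare}(i), this is a well-defined nonincreasing function. It does not depend on the report of $i$, and $r_i^k(t_i^k)=r_i^k$. Put
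\[
R_i^k(t)=\sup_{0<t'\le t}t'r_i^k(t').
\]
In any state, $t_ir_i\le\max\{t_i,c_i\}\le Q$, so $R_i^k(t)$ is bounded in $k$ for each $t$. The function $R_i^k$ is a response curve, because $R_i^k(t)/t=\sup_{0<x\le1}x\,r_i^k(xt)$.

We need to select limit points consistently across report profiles. To do so, fix once and for all a free ultrafilter on the positive integers, and take all limits in $k$ along it. We say that a statement holds \emph{for most $k$} if it holds on a member of the ultrafilter. The plans converge to a plan $(\mathbf t^*,\mathbf Z^*)$, with row sums $D_i^*$ and total effort $Q^*$. The curves converge pointwise to response curves $R_i$, and $R_i$ does not depend on the report of $i$. We write $\hat A_i$, $\tau_i$, and $U_i$ for the objects of Section IV built from $R_i$ and $g_i$.

\begin{proposition}\label{p:cutoff}
Each peer has a cutoff $\hat t_i$ with $\hat t_i\ge t_i^*$ and $R_i(\hat t_i)\le D_i^*$.
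\end{proposition}

\begin{IEEEproof}
For $t\le t_i^k$, Proposition~\ref{p:compare}(i) and $\mu\le\eta$ give $t\,r_i^k(t)\le t_i^k(\rho_i^k)^\alpha$. If $\rho_i^k\ge1$, the right side is at most $c_i^k\le D_i^k$. Otherwise $r_i^k<1$, and clearing gives $t_i^k=1/k$. Hence
\begin{equation}\label{e:feas}
R_i^k(t_i^k)\le\max\{D_i^k,1/k\}.
\end{equation}

Suppose first that $0<t<t_i^*$. Then $t<t_i^k$ for most $k$. So $R_i(t)\le D_i^*$ by \eqref{e:feas}, and $\hat A_i(t)\ge\lim A_i(t_i^k,r_i^k)=1$.

Suppose next that $\hat A_i(t)>1$. For most $k$ we have $A_i(t,R_i^k(t)/t)>1$. For such $k$, any $t'\le t$ that comes close enough to the supremum defining $R_i^k(t)$ satisfies
\[
A_i(t',r_i^k(t'))\ge A_i\big(t,t'r_i^k(t')/t\big)>1>A_i(t_i^k,r_i^k).
\]
This forces $t'<t_i^k$. Thus $R_i^k(t)\le R_i^k(t_i^k)$, and again $R_i(t)\le D_i^*$. In particular, $t<R_i(t)\le D_i^*$.

Let $\hat t_i$ be the supremum of $\{t_i^*\}\cup\{t:\hat A_i(t)>1\}$. It is finite, and by the continuity of $R_i$ and $\hat A_i$ it has the required properties.
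\end{IEEEproof}

The protocol $\mathcal P(\mu)$ draws $(C_i,Y_i)$ for each peer as in Proposition~\ref{p:menu}, using $R_i$ and $\hat t_i$. It converts the draw into an allocation as follows. Peer $j$ shares $y_j=\max_iz_{ij}^*$. Peer $i$ uses a fraction $\chi_i\in[0,1]$ of the transfers reserved for it, so that $z_{ij}=\chi_iz_{ij}^*$ for $j\ne i$. The fractions are chosen to solve
\begin{equation}\label{e:chi}
\chi_i(D_i^*-z_{ii}^*)=C_i-Y_i+\sigma u_i(\boldsymbol\chi),\qquad u_i(\boldsymbol\chi)=\sum_{j\ne i}\chi_jz_{ji}^* .
\end{equation}
For every $\boldsymbol\chi\in[0,1]^N$ we have $Y_i\ge t_i^*\ge y_i+\sigma u_i(\boldsymbol\chi)$. Since also $Y_i\le C_i\le D_i^*$, the right side of the first equation lies in $[0,D_i^*-z_{ii}^*]$. So \eqref{e:chi} is a fixed point equation for a continuous monotone map of $[0,1]^N$ to itself, where we set $\chi_i=0$ if $D_i^*=z_{ii}^*$. We take the solution obtained by iterating from zero. Finally, peer $i$ produces
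\[
x_i=Y_i-\sigma u_i+[\underline x_i-C_i]^+\ge y_i .
\]

\begin{proposition}\label{p:truth}
The protocol $\mathcal P(\mu)$ is truthful and voluntary. The expected gain of a truthful peer $i$ is $U_i$.
\end{proposition}

\begin{IEEEproof}
By construction, $x_i+d_i=C_i+[\underline x_i-C_i]^+$ and $x_i+\sigma u_i=Y_i+[\underline x_i-C_i]^+$. Let $\tilde g_i$ be the true type. Since $\tilde g_i\le1$, Proposition~\ref{p:reduce} bounds the true gain by $\tilde F_i(C_i)-Y_i$. If the report is truthful, equality holds, because consumption lies in $[\underline x_i,\overline x_i]$ and $g_i=1$ below $\underline x_i$. By Proposition~\ref{p:menu}, every report yields at most $U(\tilde g_i)$, and the truthful report yields exactly $U(\tilde g_i)\ge0$. The functional $U$ depends only on $R_i$, which peer $i$ cannot influence.
\end{IEEEproof}

\section{Welfare Analysis}

From now on reports are truthful. Define
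\[
P=\frac3{\eps\eta\mu},\qquad L=\frac9{\eps\eta^2},\qquad\gamma=\alpha^2,
\]
and, in any state, $p_i=3/(\eps\eta r_i^\alpha)$. We first show that $p_i$ acts as a unit price of content for peer $i$. Let $p_i^*=\lim p_i^k\in[0,\infty]$, with the convention $\infty\cdot0=0$.

\begin{proposition}\label{p:price}
For all $D\ge0$, $U_i\ge(1-\eps)(F_i(D)-p_i^*D)$.
\end{proposition}

\begin{IEEEproof}
Since $[g_i-\tau_i]^+=g_i-\min\{g_i,\tau_i\}$, by \eqref{e:U} it suffices to show that $\min\{g_i,\tau_i\}\le p_i^*$. Suppose that $g_i(s)>p>p_i^*$. Define $r$ by $p=3/(\eps\eta r^\alpha)$, and let $t=s/r$. As $p<1$, we have $r^\alpha>3$ and $J(r)\ge\eps\eta(r^\alpha-1)\ge1/p$. Hence $A_i(t,r)>1$ by \eqref{e:AJ}. For most $k$ we have $r_i^k>r$, and then clearing forces $t_i^k>t$. It follows that $R_i^k(t)\ge t\,r_i^k>s$. Therefore $R_i(t)\ge s$ and $\tau_i(s)\le1/J(r)\le p$. Now let $p$ decrease to $p_i^*$.
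\end{IEEEproof}

Next we compare these prices with an arbitrary plan.

\begin{proposition}\label{p:dual}
Consider a state in which $A_j(t_j,r_j)\le2$ for all $j$, and any plan $(\mathbf t^o,\mathbf Z^o)$.\\
(i) $\sum_ih_i^\gamma p_iD_i^o\le11P\sum_ih_i^\gamma t_i^o$.\\
(ii) If the plan has margin $\lambda\ge22P$, then $\sum_ip_iD_i^o\le22PLQ/\lambda$ and $\sum_iF_i(D_i^o)\le2LQ$, where $Q$ is the total effort in the state.
\end{proposition}

\begin{IEEEproof}
Scale prices so that $\sum_i\omega_i=1$. Then $h_i\ge1$. Since $r_i^\alpha\ge\mu(h_i/a_i)^\gamma$,
\begin{equation}\label{e:pa}
p_i\le h_i^\gamma p_i\le Pa_i^\gamma .
\end{equation}
Also $1-\gamma\le2\nu$, so $N^{1-\gamma}\le e$.

(i) We have $a_i\le e^{1+\nu}\psi_i\le4\psi_i$. For $\mathbf z\in\mathcal Z_j$, H\"older's inequality gives
\[
\sum_i\psi_i^\gamma z_i\le\Big(\sum_i\psi_iz_i\Big)^\gamma\Big(\sum_iz_i\Big)^{1-\gamma}\le e\,h_j^\gamma .
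\]
Summing over the columns of $\mathbf Z^o$, and using $4e<11$, we get
\begin{equation}\label{e:X}
X\triangleq\sum_ia_i^\gamma D_i^o\le11\sum_jh_j^\gamma t_j^o .
\end{equation}
Together with \eqref{e:pa}, this proves (i).

(ii) We claim that, for all $D\ge0$,
\begin{equation}\label{e:line}
F_j(D)\le p_j(\mu c_j+D).
\end{equation}
If $r_j\le1$, then $p_j\ge1$ and the claim is clear. If $r_j>1$, then
\[
2\ge A_j(t_j,r_j)\ge\eps\eta r_j^{-\eta}\,\frac{F_j(t_jr_j)-t_j}{t_j},
\]
so $F_j(t_jr_j)\le3t_jr_j^\eta/(\eps\eta)=p_jt_jr_j$. By concavity and monotonicity, $F_j(D)\le p_j(t_jr_j+D)$. As $\rho_j>1$, we have $t_jr_j\le\mu c_j$, and \eqref{e:line} follows.

Let $S=\sum_ja_j^\gamma c_j$. Since $c_j\le Q$ and $(1+\nu)\gamma\le1$,
\[
S\le Q\sum_j\big(a_j(c_j/Q)^{1+\nu}\big)^\gamma=Q\sum_j(\omega_j/\nu)^\gamma\le eQ/\nu .
\]
Hence $P\mu S\le LQ$. The margin condition and \eqref{e:pa}--\eqref{e:line} give
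\[
X\le\frac{11}\lambda\sum_jh_j^\gamma F_j(D_j^o)\le\frac{11P}\lambda(\mu S+X).
\]
As $\lambda\ge22P$, this implies $X\le22P\mu S/\lambda$. Thus $\sum_ip_iD_i^o\le PX\le22PLQ/\lambda$. Finally, \eqref{e:pa} and \eqref{e:line} give $\sum_iF_i(D_i^o)\le P\mu S+PX\le2LQ$.
\end{IEEEproof}

Part (ii) shows that total effort is large whenever a good plan exists. This is not enough, because the charges could absorb all the benefit. The next proposition rules that out. Let $\lambda_1=66/(\eps\eta^2)$, which equals $22P$ when $\mu=\eta$.

\begin{proposition}\label{p:coarse}
The total gain of $\mathcal P(\eta)$ is at least $\eta^2V(\lambda_1)/24000$.
\end{proposition}

\begin{IEEEproof}
Put $Q_0=V(\lambda_1)/(2L)$. By Proposition~\ref{p:dual}(ii), every state in which all $A_j(t_j,r_j)\le2$ has total effort at least $Q_0$. In particular $Q_0$ is finite, and we may assume that it is positive.

Take the chosen state for some $k>2N/Q_0$, and omit the superscript. Call peer $i$ \emph{large} if $t_i\ge Q/(2N)$. Large peers supply at least half of $Q$. A large peer has $t_i>1/k$, so clearing gives $r_i>1$ and hence $c_i\ge t_i$. It follows that $\beta_i\ge\nu(2N)^{-\nu}\ge\nu/2$.

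Let $w=Q_0/(110Q)\le1/110$. For a large peer $i$, consider a primed state in which $t_i'=wt_i$ and the others clear. We claim that
\begin{equation}\label{e:gap}
A_i(t_i',r_i')\ge1+\eta/3
\end{equation}
once $k$ is sufficiently large. We may assume that $A_i(t_i',r_i')\le2$, in which case $Q'\ge Q_0$. Let $b=\rho_i'/\rho_i$ and $\ell=1+\nu/2$. If $b\ge2$, then $b^\alpha\ge\ell$. If $b<2$, then
\[
\frac{c_i'}{Q'}=\frac{bwc_i}{Q'}\le\frac{c_i}{55Q}\le e^{-4}\frac{c_i}Q,
\]
and Proposition~\ref{p:compare}(ii) again gives $b^\alpha\ge\ell$. So $r_i'\ge\ell r_i$ and $t_i'\le t_i/\ell$. A change of variable in the definition of $A_i$ yields
\[
A_i(t_i',r_i')\ge A_i(t_i/\ell,\ell r_i)\ge\ell^\alpha A_i(t_i,r_i)\ge\ell^\alpha\Big(1-\frac{2N}{kQ_0}\Big).
\]
Since $\ell^\alpha\ge1+\alpha\ln\ell\ge1+\eta/(2+\nu)>1+\eta/3$, the claim follows.

Let $\tilde t_i^k=wt_i$ for large peers and $\tilde t_i^k=0$ for the others. These numbers are at most $Q_0/110$, and their limits satisfy $\sum_i\tilde t_i\ge Q_0/220$. By \eqref{e:gap} and monotonicity, $\hat A_i(t)\ge1+\eta/3$ for all $t\in(0,\tilde t_i)$. Then \eqref{e:surplus} gives $U_i\ge\tilde t_i/(6\eps)$, and so
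\[
\sum_iU_i\ge\frac{Q_0}{1320\,\eps}=\frac{\eta^2V(\lambda_1)}{23760}.
\]
\end{IEEEproof}

To obtain nearly all of the gain, we use a second market with a smaller $\mu$. If its total effort is small, its prices are low and it serves the peers well. If its total effort is large, it supplies a good plan to which Proposition~\ref{p:coarse} applies.

\begin{IEEEproof}[Proof of Proposition~\ref{p:main}]
Let $\mu_2=\eta/66$. Run $\mathcal P(\eta)$ with probability $\eps$ and $\mathcal P(\mu_2)$ with probability $1-\eps$. By Proposition~\ref{p:truth}, this protocol is truthful and voluntary. Let $\Pi_1$ and $\Pi_2$ be the total gains of its two parts. Claim (ii) follows from Proposition~\ref{p:coarse} and \eqref{e:WV}. In the rest of the proof, market quantities refer to $\mu_2$, for which $P=198/(\eps\eta^2)=22L$.

(i) If $r_i^k>1$, then $\mu_2D_i^k\ge t_i^kr_i^k$. Since $A_i(t,r)\le\eps\eta F_i(tr)/t$, clearing gives
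\[
F_i(\mu_2D_i^k)\ge\frac{t_i^k-1/k}{\eps\eta}.
\]
This also holds if $r_i^k\le1$, since then $t_i^k=1/k$. In the limit, $F_i(\mu_2D_i^*)\ge t_i^*/(\eps\eta)=\lambda_1\mu_2t_i^*$. Thus the plan $(\mu_2\mathbf t^*,\mu_2\mathbf Z^*)$ has margin $\lambda_1$, and $V(\lambda_1)\ge Q^*/(\eps\eta)$. By Proposition~\ref{p:coarse},
\[
\eps\Pi_1\ge\eta Q^*/24000 .
\]
Let $\lambda=10^9/(\eps^2\eta^5)\ge22P$. Apply Proposition~\ref{p:dual}(ii) to the chosen states and any plan with margin $\lambda$, pass to the limit, and use Proposition~\ref{p:price}. Taking the supremum over plans, we obtain
\[
\Pi_2\ge(1-\eps)V(\lambda)-\frac{484L^2Q^*}{\lambda}=(1-\eps)V(\lambda)-\frac{39204}{10^9}\,\eta Q^* .
\]
Since $39204/10^9<1/24000$, we have $\eps\Pi_1+(1-\eps)\Pi_2\ge(1-\eps)^2V(\lambda)$. Claim (i) now follows from \eqref{e:WV}.

(iii) Form the plan that keeps the transfers inside the coalition and assigns effort $y_j+\sigma u_j$ to members and zero to the others. By Proposition~\ref{p:dual}(i), for each $k$ some member has $p_i^kd_i\le11P(y_i+\sigma u_i)$. The coalition is finite, so one member satisfies this for most $k$. For that member, Propositions~\ref{p:reduce} and \ref{p:price} give
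\[
U_i\ge(1-\eps)\big[G_i-11P(\kappa y_i+\sigma u_i)\big].
\]
Here $11P=2178\Lambda^2/\eps$. The member obtains $U_i$ from $\mathcal P(\mu_2)$, which is run with probability $1-\eps$, and a nonnegative expected gain from $\mathcal P(\eta)$.
\end{IEEEproof}

\section{Conclusion and Future Directions}

We have shown that a designer who knows only the network and the common linear costs, and who cannot use money, can obtain nearly all the gain available at a polylogarithmic margin. The designer needs to enforce production and transfers and to limit downloads at random. Balanced exchange and deterministic protocols both need a polynomial margin in the worst case.

Several questions remain. For a fixed fraction of the gain, the smallest sufficient margin lies between $\log N$ and $\log^5N$ in order of magnitude, and we do not know the correct exponent. Our protocol is centralized and is defined through fixed points and a limit, so an efficient or distributed version would be valuable. Its incentive and participation guarantees hold in expectation and for individual peers. It does not address joint misreports, or peers that withdraw after the lottery is drawn. Finally, private upload costs would make the sets $\mathcal Z_j$ depend on the reports, which Proposition~\ref{p:compare} does not allow.

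\appendices
\section{Proofs of Propositions}

\noindent\textbf{Proof of Proposition~\ref{p:reduce}.} With $c=x_i+d_i$,
\[
G_i=[f_i(c)-\delta c-f_i^*(\kappa)]-x_i-\sigma u_i .
\]
The bracket equals $c+f_i(c)-\kappa c-f_i^*(\kappa)$. For $c\le\underline x_i$ it is therefore at most $c=F_i(c)$. Equality holds at $\underline x_i$, which maximizes $f_i(c)-\kappa c$. Beyond $\underline x_i$, the derivative of the bracket is $f_i'-\delta\le g_i$, with equality up to $\overline x_i$. This proves the first inequality and the equality case. The second inequality holds because $g_i\le1$.\hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Proposition~\ref{p:lower}.} Here $\kappa=1$. We may assume that $n$ is large, that $\lambda\ge1$ (as $W$ is nonincreasing), and that $\theta_0\triangleq12(\lambda+1)^2/n\le1$ (as otherwise all three bounds hold). Give each leaf the benefit function $\min\{c,1\}/3$. Give the center the function $\theta\min\{c,D\}$, where $\theta\in[\theta_0,1]$ and $D\in(0,1]$, and call this type $(\theta,D)$. Every peer has $f_i^*(\kappa)=0$.

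Let each leaf produce $D/n$ and upload it to the center. Let the center produce $y=\theta D/(2(\lambda+1))$ and upload it to every leaf. The center has benefit $\theta D$ and cost at most $2y$. A leaf has benefit at least $y/3$ and cost at most $2D/n\le y/(3(\lambda+1))$. So this allocation has margin $\lambda$, and
\[
W(\lambda)\ge\frac{ny}6=\frac{n\theta D}{12(\lambda+1)}.
\]
In any allocation where the center produces $x_0$, each leaf gains at most $x_0/3$ and the center gains at most $\theta D$. The guarantee therefore requires
\begin{equation}\label{e:need}
\E x_0\ge\Big(\frac{\varphi}{4(\lambda+1)}-\frac3n\Big)\theta D\ge\zeta\theta D,\qquad\zeta\triangleq\frac\varphi{8(\lambda+1)}.
\end{equation}
The second inequality holds for large $n$ because $\lambda+1\le\sqrt n$.

(i) Let $\Gamma(\theta)\in[0,\theta]$ be the expected gain of type $(\theta,1)$, and $T(\theta)\ge\zeta\theta$ its expected cost. By truthfulness, $\Gamma$ is a maximum of affine functions with slopes in $[0,1]$. So it is Lipschitz, and $\theta\Gamma'(\theta)-\Gamma(\theta)=T(\theta)$ almost everywhere. Hence
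\[
1\ge\Gamma(1)-\frac{\Gamma(\theta_0)}{\theta_0}=\int_{\theta_0}^1\frac{T(\theta)}{\theta^2}\,d\theta\ge\zeta\ln\frac1{\theta_0},
\]
which gives $\lambda=\Omega(\log n)$.

(ii) Suppose that type $(\theta_0,1)$ consumes $c$ at cost $T$. By \eqref{e:need} and participation, $\zeta\theta_0\le T\le\theta_0\min\{c,1\}$. So $c\ge\zeta$ and $T\le\theta_0$. Type $(1,\zeta)$ can therefore gain at least $\zeta-\theta_0$ by misreporting. By \eqref{e:need}, its truthful gain is at most $\zeta-\zeta^2$. Hence $\zeta^2\le\theta_0$, that is, $(\lambda+1)^4\ge\varphi^2n/768$.

(iii) A leaf has $d_i\le u_i\le x_i$, so its gain is at most $-x_i/3$. Participation forces $x_i=0$ almost surely for every leaf. Then nothing is transferred and $\Pi=0<\varphi W(\lambda)$. So $\theta_0\le1$ is impossible, and $\lambda=\Omega(\sqrt n)$.\hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Proposition~\ref{p:exist}.} Call a peer \emph{free} if it is required to clear. Since $g_j\to0$, we can choose $B\ge2$, at least as large as any prescribed effort, with $A_j(B,N)<1/2$ for all free $j$. A peer with the largest effort has $\rho_j\le Q/t_j\le N$, and hence $r_j\le N$. If it is free and $t_j\ge B$, then
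\begin{equation}\label{e:B}
1/k+t_jA_j(t_j,r_j)<t_j,
\end{equation}
so it does not clear. This proves the bounds on effort.

Let $\mathbf t$ range over the box in which free efforts lie in $[1/k,B]$ and the prescribed effort, if any, is fixed. Let $\mathbf s$ be a positive probability vector. Choose $\mathbf D$ to maximize $\prod_j\Phi(D_j,Q)^{s_j}$ over $\sum_jt_j\mathcal Z_j$, where $\Phi(0,Q)=0$. The maximizer is positive because each peer can supply itself. It is unique because $\ln\Phi$ is strictly concave in $D$, and it is continuous in $(\mathbf t,\mathbf s)$ by the maximum theorem.

Put $a_j=s_j/c_j$. The first-order condition says that $\mathbf D$ maximizes $\sum_j\psi_jD_j$ over the same set. So the columns of any plan with row sums $\mathbf D$ maximize revenue, and
\[
\sum_jt_jh_j=\sum_j(\psi_jD_j+\omega_jQ)=\sum_js_j=1 .
\]

The incomes $t_jh_j$ are bounded away from zero. To see this, take $l$ with $s_l\ge1/N$. Since peer $l$ can supply itself, $\psi_lt_l\le t_lh_l\le1$. On the other hand, $\psi_lD_l=(1-\beta_l)s_l\ge1/(2N)$. So $D_l\ge t_l/(2N)$, and
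\[
\omega_lQ=\beta_ls_l\ge\frac\nu N\Big(\frac{t_l}{2eNQ}\Big)^\nu .
\]
It follows that $t_jh_j\ge t_j\omega_l\ge s_0$ for all $j$, where $s_0>0$ depends only on the box.

Now restrict $\mathbf s$ to probability vectors with all entries at least $s_0$. Consider the continuous map that replaces each $s_j$ by $t_jh_j$ and each free $t_j$ by $\min\{B,1/k+t_jA_j(t_j,r_j)\}$. By Brouwer's theorem it has a fixed point. There $a_jc_j=s_j=t_jh_j$, so we have a state. By \eqref{e:B}, no free effort equals $B$, so every free peer clears.\hfill$\blacksquare$

\end{document}
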